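# An Exchange Proof of Eventual Equivalence for Correlated Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker observes one of finitely many correlated Gaussian signals per period and acts at a random date. His payoff depends on a one-dimensional state, and every signal is needed to identify that state. Under regularity conditions on payoffs and on the marginal values of signals, Mu, Liang and Syrgkanis (2018) showed that the myopic, dynamically optimal and fixed-horizon signal counts eventually differ by at most one. They also showed that the counts eventually coincide for almost all signal variances. We give a short, self-contained proof of both theorems under the original assumptions. All three criteria have one exchange property, and this property forces them to follow the same explicit index up to a vanishing error.

JEL codes: C44, D81, D83

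Keywords: Information Acquisition, Myopic Choice, Exchange Argument, Apportionment

## 1 Introduction

An analyst valuing a firm can study one of its business lines each day. The lines are correlated, so what she learns about one changes the value of studying the others. She might pick whichever line is most informative today, plan for a known deadline, or plan for a deadline that could arrive at any time. How different can the resulting schedules be?

Mu, Liang and Syrgkanis (2018), henceforth MLS, answer this question for Gaussian signals. They assume that a single state matters for payoffs, that optimal actions respond to its expected value, that no signal is redundant, and that marginal values satisfy a non-degeneracy condition. Their main theorem says that, after a date that does not depend on the decision problem, the three schedules differ by at most one observation of each signal. Their second theorem removes the remaining gap for almost all signal variances.

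The original proof derives the asymptotics of each criterion separately. It then compares the criteria in pairs, using estimates on the second derivatives of posterior variance. We instead collect every vector of signal counts produced by any criterion, in any decision problem, into one set. The proof has two steps.

(a) *Exchange.* Take a vector in the set, a signal $i$ that it uses, and another signal $j$. The set contains a vector with at least as much of $i$ and at most as much of $j$, at which trading one $i$ for one $j$ does not lower posterior variance.

(b) *Balance.* The $n$-th observation of each signal has an explicit index, linear in $n$. Exchange implies that, up to a vanishing error, no observation already taken has a higher index than one not yet taken.

The gap of one then follows from a single chain of inequalities. Strategies and payoffs enter only in step (a), and posterior variance is never differentiated. One more use of exchange gives the generic theorem.

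## 2 Related Literature

### 2.1 Dynamic Information Acquisition

Both theorems below are due to MLS. We invoke none of their results, but we reuse three of their ideas. The deviation in Appendix B is their "switch." The measure estimate in Appendix D is a version of their Lemma 10. Their Lemma 9 contains an expansion equivalent to our Lemma 2(b) for counts already known to be balanced, which they use only for the generic theorem. The new elements here are the common exchange property and the derivation of both theorems from it.

The only other discrete-time proof we know is in the revised paper of Liang, Mu and Syrgkanis (2018), which establishes a generic result by the same sequence of steps as MLS. Liang, Mu and Syrgkanis (2022) work in continuous time, where there is no integer constraint. Liang and Mu (2018) allow redundant signals. Mussmann (2026) bounds the risk of greedy designs rather than their counts.

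### 2.2 The Value of Information

The static ranking of normal experiments goes back to Blackwell (1951) and Hansen and Torgersen (1974). Greenshtein (1996) ranks deterministic sequences of them, and MLS treat adaptive sequences by constructing Markov kernels period by period. We use the classical representation of a martingale as a time-changed Brownian motion. Its use for comparing strategies is borrowed from the continuous-time analysis of Liang, Mu and Syrgkanis (2022).

### 2.3 Apportionment

Our balance condition is an approximate form of the min-max inequality for divisor methods (Balinski and Young 1982). The same inequality characterizes separable convex integer allocation (see Niemeyer and Niemeyer 2015). Pukelsheim and Rieder (1992) connect apportionment to experimental design, and Wright (2012) connects it to stratified sampling. Those allocation problems are static, while ours is adaptive and has a non-separable objective.

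## 3 Benchmark Case: Independent Sources

Suppose the unknown of interest is $\sum_k w_k\xi_k$, where $w_k>0$ and the $\xi_k$ are independent normal variables with precisions $p_k$. Signal $k$ is $\xi_k$ plus standard normal noise. After $q_k$ observations of each signal $k$, posterior variance is $\sum_k w_k^2/(p_k+q_k)$.

The $n$-th observation of signal $k$ lowers this variance by $w_k^2/[(p_k+n-1)(p_k+n)]$. Up to $O(1/n)$, the inverse square root of that gain is the *index*

$$h_k(n)=\frac{n-\frac12+p_k}{w_k}. \tag{1}$$

A variance minimizer takes the largest gains first, so $h_i(q_i)\le h_j(q_j+1)$ up to a vanishing error. This is Webster's apportionment rule, with a head start of $p_k$ for signal $k$. We will see that the same inequality holds under correlation, and for all three criteria, when $p_k$ is the $k$-th *row sum* of the prior precision matrix.

## 4 General Model

### 4.1 Setup

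The state $\theta\in\mathbb R^K$ is normal with positive definite covariance $V^0$. In each period the decision-maker (DM) observes one of the signals $X_k=\langle c_k,\theta\rangle+\epsilon_k$, $1\le k\le K$, with fresh independent noise $\epsilon_k\sim\mathcal N(0,\sigma_k^2)$. Let $C$ have rows $c_k$. The triple $(V^0,C,\{\sigma_k^2\})$ is the *informational environment*.

A *decision problem* specifies an action set, payoff functions $u_t$, and an exogenous probability $\pi(t)>0$ that period $t$ is final. The DM acts once, in the final period.

A *division* $q\in\mathbb Z_+^K$ records how often each signal has been observed. Its size is $|q|=\sum_k q_k$. We write $f(q)$ for the resulting posterior variance of $\theta_1$, and $e_k$ for the $k$-th unit vector. The assumptions are those of MLS.

**Assumption 1.** *Payoffs $u_t(a,\theta_1)$ depend on the state only through $\theta_1$.*

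**Assumption 2.** *For every $t$ and $v>0$, each action is suboptimal under the belief $\theta_1\sim\mathcal N(\mu,v)$ for a positive-measure set of means $\mu$.*

**Assumption 3.** *$C$ is invertible, and the first row $\alpha$ of $C^{-1}$ has no zero entry.*

**Assumption 4.** *For each proper subset $I$ of signals there are $j\notin I$ and $\epsilon>0$ such that $f(q)-f(q+e_j)>\epsilon$ whenever $q_j=0$ and the counts in $I$ are large enough.*

Assumptions 1–3 are maintained throughout. As in MLS, optimal actions are understood to exist and expected payoffs to be finite.

Changing the signs of signals if necessary, take $\alpha_k>0$. Put $\xi_k=\langle c_k,\theta\rangle/\sigma_k$ and $w_k=\alpha_k\sigma_k$. After rescaling, signal $k$ is $\xi_k$ plus standard normal noise, and $\theta_1=\sum_k w_k\xi_k$. Let $P$ be the prior precision matrix of $\xi$, set $p_k=\sum_l P_{kl}$, and define $h_k$ by (1).

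### 4.2 Optimality Criteria

Let $R_t(\mu,v)$ be the maximal expected value of $u_t$ under the belief $\mathcal N(\mu,v)$. Following MLS, a *strategy* selects the next signal as a measurable function of the current division and the posterior mean of $\theta_1$.

- A strategy is *myopic* if each choice maximizes the current period's $\mathbb E[R_t]$.
- A strategy is *dynamically optimal* if, after every history, it maximizes $\sum_t\pi(t)\mathbb E[R_t]$ over the remaining periods among all ways of continuing. Private randomization cannot improve on it, since one can condition on the random draws.
- A division is *$t$-optimal* if it minimizes $f$ among divisions of size $t$.

We write $m(t)$, $d(t)$ and $n(t)$ for divisions of size $t$ under these three criteria.

**Definition 1.** *$\mathcal D$ is the set of all divisions that are $t$-optimal for some $t$, or that a myopic or dynamically optimal strategy reaches for some prior mean, some decision problem and some signal realizations.*

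The set $\mathcal D$ depends only on the informational environment. Any bound on it is therefore uniform over decision problems, realizations and tie-breaking rules.

## 5 Eventual Equivalence

### 5.1 Main Results

**Theorem 1** (Eventual Gap of One). *Under Assumptions 1–4 there is a time $T$, depending only on the informational environment, such that any $q,q'\in\mathcal D$ with $|q|=|q'|\ge T$ satisfy $|q_k-q'_k|\le1$ for all $k$. In particular, for every decision problem, every $t\ge T$, every $k$ and every realization,*

$$|m_k(t)-n_k(t)|\le1,\qquad |d_k(t)-n_k(t)|\le1,\qquad |d_k(t)-m_k(t)|\le1.$$

**Theorem 2** (Generic Eventual Equivalence). *Under Assumptions 1–3, fix $V^0$ and $C$. For Lebesgue-almost all signal variances there is a time $T^*$ such that $\mathcal D$ contains exactly one division of each size $t\ge T^*$. In particular, $m(t)=d(t)=n(t)$ for all $t\ge T^*$ and every decision problem.*

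### 5.2 Exchange and Balance

The next lemma is the only property of $\mathcal D$ that the arguments use.

**Lemma 1** (Exchange). *Under Assumptions 1–3, let $q\in\mathcal D$, let $I$ be a nonempty set of signals with positive counts in $q$, and let $j\notin I$. There exist $i\in I$ and $r\in\mathcal D$ such that*

$$r_k\ge q_k\ \ (k\in I),\qquad r_j\le q_j,\qquad f(r)\le f(r-e_i+e_j). \tag{2}$$

To see why, return to the last time the DM chose a signal $i\in I$. He passed over $j$ then, so there must be some contingency, before he next observes $j$, in which holding the extra $i$ is at least as good as holding an extra $j$. The division in that contingency is $r$. Appendix B gives the proof.

**Proposition 1** (Balance). *Suppose Assumptions 1–3 hold, together with Assumption 4 or its consequence (N) in Appendix A. There is a constant $L$ such that every $q\in\mathcal D$ of sufficiently large size satisfies*

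$$h_i(q_i)\le h_j(q_j+1)+\frac{L}{|q|}\qquad\text{for all } i,j. \tag{3}$$

The last inequality in (2) bounds the count of $i$ relative to that of $j$ at $r$, and the first two carry this bound back to $q$. Since $r$ also lies in $\mathcal D$, a rough bound on $\mathcal D$ can be fed back in to give a sharper one. Appendix C does this and deduces Theorem 1. Appendix D proves Theorem 2.

## 6 Discussion of Results

*Comparison with the original proof.* The table shows what takes the place of each part of the argument in MLS.

| In MLS | Here |
|---|---|
| Convexity, Hessian estimates and a matrix Taylor expansion (Lemmas 4, 5, 9) | One linear equation for the posterior covariances (Lemma 2) |
| Dynamic Blackwell comparison by sequential kernels (Lemma 7) | One Brownian path (Appendix B) |
| Three asymptotic analyses (Proposition 3) | One, on $\mathcal D$ (Proposition 1) |
| Three pairwise comparisons (Appendices E, F.4) | One chain of inequalities (Corollary 1) |
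| Equidistribution, equivalence at almost all times, and monotonicity of $n(t)$ (Proposition 4, Lemmas 8, 11) | A second use of Lemma 1 |

*Why the gap can persist.* In Example 4 of MLS one finds $w=(1,1,1)$ and $p=(3,5,6)$. The optimal divisions $(N+2,N,N-1)$ reported there are those that equalize $q_k+p_k$. The three sequences of indices run through the same values, so three-way ties recur forever. Appendix D shows that such ties are non-generic.

## 7 Conclusion

Under the assumptions of MLS, eventual equivalence reduces to an exchange property shared by the three criteria and an elementary formula for marginal values. One step of the proof uses compactness, so it gives no numerical value for $T$. It does not replace the explicit bound that MLS obtain for equal weights in their Theorem 4.

## Appendix A Preliminary Results

### A.1 Marginal Values

At division $q$, the posterior covariance of $\xi$ is $\Sigma=(P+\operatorname{diag}q)^{-1}$, so $f(q)=w^\top\Sigma w$. Put $x=\Sigma w$. The Sherman–Morrison formula gives

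$$g_k(q):=f(q)-f(q+e_k)=\frac{x_k^2}{1+\Sigma_{kk}}. \tag{4}$$

By the definitions of $x$ and $\Sigma$,

$$q_kx_k+(Px)_k=w_k,\qquad q_k\Sigma_{kk}+(P\Sigma)_{kk}=1. \tag{5}$$

Since $0\preceq\Sigma\preceq P^{-1}$, both $\Sigma$ and $x$ are bounded. Suppose the counts in a nonempty set $J$ stay fixed and all other counts diverge. Then (5) gives

$$x_k\to0\ \ (k\notin J),\qquad x_J\to y(q_J):=(P_{JJ}+\operatorname{diag}q_J)^{-1}w_J. \tag{6}$$

We use Assumption 4 only through the following consequence.

**(N)** *Every nonempty proper set $J$ of signals contains a $j$ such that $y_j(q_J)\ne0$ for all $q_J\in\mathbb Z_+^J$.*

Indeed, Assumption 4 applied to the complement of $J$, together with (4) and (6), gives a $j$ with $y_j(q_J)\neq0$ whenever $q_j=0$. In Cramer's rule the numerator of $y_j$ does not involve $q_j$, so the same holds for every $q_j$.

**Lemma 2** (Index). *Let $\underline q=\min_k q_k$ and $\delta(q)=1/\underline q+\max_{k,l}\left|\frac{q_k/w_k}{q_l/w_l}-1\right|$. As $\underline q\to\infty$,*

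*(a) $g_k(q)^{-1/2}=(1+o(1))\,q_k/w_k$;*

*(b) $g_k(q)^{-1/2}=h_k(q_k+1)+O(\delta(q))$.*

*Proof.* Since $\Sigma\preceq(\operatorname{diag}q)^{-1}$, the entries of $\Sigma$ and $x$ are $O(1/\underline q)$. So (5) yields

$$x_k=\big(1+O(1/\underline q)\big)\frac{w_k}{q_k},\qquad \Sigma_{kk}=\frac{1+O(1/\underline q)}{q_k}.$$

With (4), this proves (a). It also shows that $x_k>0$ and $x_l/x_k=1+O(\delta)$. Dividing the first equation of (5) by $x_k$ and using (4),

$$\begin{aligned}
w_k\,g_k(q)^{-1/2}&=\Big(q_k+\sum_l P_{kl}\frac{x_l}{x_k}\Big)\sqrt{1+\Sigma_{kk}}\\
&=\big(q_k+p_k+O(\delta)\big)\Big(1+\frac{1+O(1/\underline q)}{2q_k}\Big)=q_k+p_k+\tfrac12+O(\delta).\qquad\square
\end{aligned}$$

### A.2 Information Has Positive Value

If $0<v'<v$ and $\mu'\sim\mathcal N(\mu,v-v')$, then

$$\mathbb E[R_t(\mu',v')]>R_t(\mu,v). \tag{7}$$

This is because an action that is optimal for $\mathcal N(\mu,v)$ earns $R_t(\mu,v)$ on average over the beliefs $\mathcal N(\mu',v')$. By Assumption 2, it can be strictly improved upon with positive probability.

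Observing signal $k$ at division $q$ moves the posterior mean by an increment that, given the past, is $\mathcal N(0,g_k(q))$. If $g_j(q)>g_i(q)$, the mean after $j$ is distributed as the mean after $i$ plus an independent $\mathcal N(0,g_j(q)-g_i(q))$ variable. So by (7), a myopic strategy always selects a signal that maximizes $g_k(q)$.

## Appendix B Proof of Lemma 1 (Exchange)

If $q$ is $t$-optimal, take $r=q$ and any $i\in I$.

Otherwise a myopic or dynamically optimal strategy $S$ reaches $q$ along some history. Let $t_0+1$ be the last period of that history in which a signal from $I$ is observed. Call this signal $i$, and let $b$ be the division after $t_0$ periods. Then $b+e_i$ agrees with $q$ on $I$, and $b_j\le q_j$. If $S$ is myopic, take $r=b+e_i$.

Now let $S$ be dynamically optimal. Fix the first $t_0$ periods of the history, and let $d(t)$, $t\ge t_0$, be the random divisions that $S$ goes on to produce. For $t>t_0$, every possible value $r$ of $d(t)$ with $r_j=b_j$ lies in $\mathcal D$ and meets the first two requirements of (2). Suppose that all these values violate the third. Define

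$$\tilde d(t)=\begin{cases}d(t)-e_i+e_j&\text{if } t>t_0\text{ and } d_j(t)=b_j,\\ d(t)&\text{otherwise.}\end{cases}$$

This path takes $j$ in place of $i$ in period $t_0+1$, and $i$ in place of $j$ when, if ever, $S$ next calls for $j$. It adds one observation per period. By supposition $f(\tilde d(t))\le f(d(t))$, strictly at $t=t_0+1$. We show that the DM can follow this path and gains by doing so.

*Representing $S$.* Let $B$ be a standard Brownian motion started at the posterior mean of period $t_0$. Put

$$\tau_t=f(b)-f(d(t)),\qquad \tilde\tau_t=f(b)-f(\tilde d(t))\ge\tau_t,$$

and run $S$ with $B(\tau_t)$ in the role of the posterior mean. Inductively, $d(t+1)$ is determined by the path of $B$ up to $\tau_t$. Hence $\tau_{t+1}$ and $\tilde\tau_{t+1}$ are stopping times with finitely many values. By the Markov property, $B(\tau_{t+1})-B(\tau_t)$ is conditionally normal with mean zero and variance $f(d(t))-f(d(t+1))$. So $(d(t),B(\tau_t))$ has the law of the divisions and posterior means under $S$.

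*Following $\tilde d$.* The division $\tilde d(t+1)$ is a function of $d(t+1)$. As $\tau_t\le\tilde\tau_t$, it is determined by the path of $B$ up to $\tilde\tau_t$. The DM can therefore use the following randomized rule. After each observation, he joins his old and new posterior means by an independent Brownian bridge whose duration is the drop in his variance. He treats the concatenated path as $B$ and reads his next signal from it. A bridge of duration $v$ with an independent $\mathcal N(0,v)$ displacement is a Brownian motion. By induction, his divisions and means have the law of $(\tilde d(t),B(\tilde\tau_t))$.

*Comparing payoffs.* Given the path up to $\tau_t$, the variable $B(\tilde\tau_t)$ is normal with mean $B(\tau_t)$ and variance $f(d(t))-f(\tilde d(t))$. By (7),

$$\mathbb E\big[R_t\big(B(\tilde\tau_t),f(\tilde d(t))\big)\big]\ \ge\ \mathbb E\big[R_t\big(B(\tau_t),f(d(t))\big)\big]$$

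for all $t>t_0$, strictly at $t_0+1$. Since $\pi(t_0+1)>0$, this contradicts the optimality of $S$. $\square$

## Appendix C Proof of Theorem 1 (Eventual Gap of One)

### C.1 Proof of Proposition 1

Limits are taken as $|q|\to\infty$ within $\mathcal D$. For $i$ and $r$ as in Lemma 1, write $s=r-e_i$. The last inequality in (2) then reads $g_i(s)\ge g_j(s)$.

*Step 1: every count diverges.* If not, there is a sequence in $\mathcal D$ along which the counts in a nonempty proper set $I$ diverge and the remaining counts are constant. Among all such sequences choose one with $I$ as large as possible. Let $J$ be the complement of $I$, and take $j\in J$ from (N).

Apply Lemma 1 to each late term. Pass to a subsequence along which $i$ is fixed and each coordinate of $r$ either diverges or is constant. The coordinates in $I$ diverge and $r_j$ does not. Since $r\in\mathcal D$, the maximality of $I$ forces $r_J$ to be constant. By (4), (6) and (N), $g_i(s)\to0$ while $g_j(s)$ is eventually bounded away from zero. This contradicts $g_i(s)\ge g_j(s)$.

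*Step 2: $\delta(q)\to0$.* Fix $i\ne j$ and apply Lemma 1 with $I=\{i\}$. As $|r|\ge q_i\to\infty$, Step 1 applies to $r$, so Lemma 2 applies to $s$. Part (a) gives

$$\frac{q_i}{w_i}\le\frac{r_i}{w_i}\le(1+o(1))\frac{r_j}{w_j}\le(1+o(1))\frac{q_j}{w_j}.$$

This holds for every ordered pair of signals, so $\delta(q)\to0$.

*Step 3: the rate.* For the same $r$, part (b) gives

$$h_i(q_i)\le h_i(r_i)\le h_j(r_j+1)+O(\delta(s))\le h_j(q_j+1)+O(\delta(s)). \tag{8}$$

Step 2 applied to $r$ shows that $\delta(s)\to0$. By (8), all the differences $q_i/w_i-q_j/w_j$ are therefore bounded on $\mathcal D$. Applied to $r$, this bound gives $\delta(s)=O(1/r_i)$. Applied to $q$, it gives $1/r_i\le1/q_i=O(1/|q|)$. Substituting in (8) proves (3) for $i\neq j$, and the case $i=j$ is trivial. $\square$

### C.2 Completing the Proof of Theorem 1

**Corollary 1.** *Under the hypotheses of Proposition 1, there is a $T$ with the following property. Let $q,q'\in\mathcal D$ have $t=\min(|q|,|q'|)\ge T$, and suppose $q_i>q'_i$ and $q_j<q'_j$. Then*

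$$q_i-q'_i=q'_j-q_j=1\qquad\text{and}\qquad|h_i(q_i)-h_j(q'_j)|\le L/t.$$

*Proof.* Take $T>2L\max_k w_k$ large enough for (3) to hold. Applying (3) to $q$ and then to $q'$,

$$h_i(q_i)\le h_j(q_j+1)+\frac Lt\le h_j(q'_j)+\frac Lt\le h_i(q'_i+1)+\frac{2L}t\le h_i(q_i)+\frac{2L}t.$$

Comparing the first and fourth terms gives $q_i-q'_i-1\le2Lw_i/t<1$. So $q_i-q'_i=1$, and by symmetry $q'_j-q_j=1$. Comparing the third term with the two ends gives the bound on the indices. $\square$

If two divisions of equal size differ in one coordinate, they differ in the opposite direction in another. Theorem 1 is thus immediate from Corollary 1. $\square$

*Remark.* MLS note that Assumption 4 is unnecessary for comparing $m(t)$ with $n(t)$, and the same is true here. Restrict $\mathcal D$ to those two criteria. The pair $(i,r)$ in Appendix B then has $r\le q$ and does not depend on $j$. In Step 1 we may therefore choose $j$ last, as any nonzero coordinate of the nonzero vector $y(r_J)$.

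## Appendix D Proof of Theorem 2 (Generic Eventual Equivalence)

### D.1 Generic Absence of Ties

**Lemma 3.** *Fix $V^0$ and $C$ satisfying Assumption 3. For almost every $\sigma\in(0,\infty)^K$:*

*(a) condition (N) holds;*

*(b) $f$ takes distinct values at distinct divisions whose counts are all positive;*

*(c) for all large $n$, there are no distinct signals $i,j,k$ and positive integers $n_j,n_k$ with*

$$|h_l(n_l)-h_i(n)|\le n^{-2/3}\qquad(l=j,k). \tag{9}$$

*Proof.* Let $\Pi=(CV^0C^\top)^{-1}$, so that $P_{kl}=\sigma_k\sigma_l\Pi_{kl}$. Parts (a) and (b) ask that countably many rational functions of $\sigma$ be nonzero. It suffices to check that none of them vanishes identically.

(a) Given $J$, choose $j$ with $[\Pi_{JJ}^{-1}\alpha_J]_j\ne0$. For every $q_J$,

$$\sigma_j\,y_j(q_J)=\Big[\big(\Pi_{JJ}+\operatorname{diag}(q_k/\sigma_k^2)_{k\in J}\big)^{-1}\alpha_J\Big]_j.$$

This tends to that nonzero number as all $\sigma_k\to\infty$.

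(b) As $\sigma\to0$,

$$f(q)=\alpha^\top\big(\Pi+\operatorname{diag}(q_k/\sigma_k^2)\big)^{-1}\alpha=\sum_k\frac{\alpha_k^2\sigma_k^2}{q_k}+O(\|\sigma\|^4).$$

The quadratic term determines $q$.

(c) It suffices to treat fixed $i,j,k$ and $\sigma$ in a cube $[1/M,M]^K$. We have

$$h_l(n_l)=\frac{n_l-\frac12}{\alpha_l\sigma_l}+\frac{(\Pi\sigma)_l}{\alpha_l}.$$

For large $n$, (9) forces $n_j$ and $n_k$ to lie between fixed positive multiples of $n$. Fix such a pair, and fix all coordinates of $\sigma$ except $\sigma_j$ and $\sigma_k$.

Take two solutions $(\sigma_j,\sigma_k)$ of (9) at sup-distance $\eta$, attained in coordinate $l$. Between them, the term $(n_l-\frac12)/(\alpha_l\sigma_l)$ changes by at least a positive constant times $n\eta$. The rest of $h_l(n_l)-h_i(n)$ changes by $O(\eta)$. The total change is at most $2n^{-2/3}$, so $\eta=O(n^{-5/3})$.

The solutions therefore have area $O(n^{-10/3})$. Integrating over the other coordinates and summing over the $O(n^2)$ pairs, the set of $\sigma$ for which (9) is solvable at $n$ has measure $O(n^{-4/3})$. These measures are summable, and the Borel–Cantelli lemma proves (c). $\square$

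### D.2 Completing the Proof of Theorem 2

Fix $\sigma$ as in Lemma 3. This excludes only a null set of variances. By part (a), Proposition 1 and Corollary 1 apply, and in particular all counts are large in every large division in $\mathcal D$.

Suppose $\mathcal D$ contains distinct divisions $q,q'$ of the same, arbitrarily large, size. Choose $i,j$ with $q_i>q'_i$ and $q_j<q'_j$. Apply Lemma 1 to $q$ with $I=\{i\}$, and to $q'$ with the roles of $i$ and $j$ reversed. We obtain $r,r'\in\mathcal D$ such that

$$r_i\ge q_i>q'_i\ge r'_i,\qquad r_j\le q_j<q'_j\le r'_j,$$

$$f(r)\le f(r-e_i+e_j),\qquad f(r')\le f(r'-e_j+e_i). \tag{10}$$

Both $n=r_i$ and $t=\min(|r|,|r'|)$ are large. By Corollary 1, $r_i-r'_i=r'_j-r_j=1$, and $h_j(r'_j)$ is within $L/t$ of $h_i(n)$. Note that $n\le t$, because $n=r'_i+1\le r'_i+r'_j$.

Suppose $r$ and $r'$ differ in a third coordinate $k$. Apply Corollary 1 to the signals $(i,k)$ if $r_k<r'_k$, and to $(k,j)$ if $r_k>r'_k$. Either way, some index of signal $k$ is within $2L/t$ of $h_i(n)$. Since $2L/t\le n^{-2/3}$ for large $n$, this contradicts Lemma 3(c).

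Hence $r'=r-e_i+e_j$. Now (10) says $f(r)\le f(r')\le f(r)$, contradicting Lemma 3(b). So $\mathcal D$ has at most one division of each large size, and it always contains a $t$-optimal one. $\square$

## References

Balinski, Michel L., and H. Peyton Young. 1982. *Fair Representation: Meeting the Ideal of One Man, One Vote.* Yale University Press.

Blackwell, David. 1951. "Comparison of Experiments." In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 93–102. University of California Press.

Greenshtein, Eitan. 1996. "Comparison of Sequential Experiments." *The Annals of Statistics*, 24(1): 436–448.

Hansen, Ole Havard, and Erik N. Torgersen. 1974. "Comparison of Linear Normal Experiments." *The Annals of Statistics*, 2(2): 367–373.

Liang, Annie, and Xiaosheng Mu. 2018. "Overabundant Information and Learning Traps." arXiv:1805.08134.

Liang, Annie, Xiaosheng Mu, and Vasilis Syrgkanis. 2018. "Optimal and Myopic Information Acquisition." arXiv:1703.06367, version of May 2018.

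Liang, Annie, Xiaosheng Mu, and Vasilis Syrgkanis. 2022. "Dynamically Aggregating Diverse Information." *Econometrica*, 90(1): 47–80. arXiv:1910.07015.

Mu, Xiaosheng, Annie Liang, and Vasilis Syrgkanis. 2018. "Dynamic Information Acquisition from Multiple Sources." Job market paper, January 27, 2018.

Mussmann, Stephen. 2026. "The Approximation Ratio for the Risk of Myopic Bayesian Active Learning for Linear Regression." arXiv:2607.06642.

Niemeyer, Horst F., and Alice C. Niemeyer. 2015. "Apportionment Methods." arXiv:1510.07528.

Pukelsheim, Friedrich, and Sabine Rieder. 1992. "Efficient Rounding of Approximate Designs." *Biometrika*, 79(4): 763–770.

Wright, Tommy. 2012. "The Equivalence of Neyman Optimum Allocation for Sampling and Equal Proportions for Apportioning the U.S. House of Representatives." *The American Statistician*, 66(4): 217–224.
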